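\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\s}{\mathbf s}
\newcommand{\h}{\mathbf h}
\newcommand{\w}{\mathbf w}
\newcommand{\q}{\mathbf q}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathsf G}
\newcommand{\Ls}{\mathsf L}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{Time-Contrastive Learning with Fewer Features than Sources:\\ Exact Nonlinear PCA and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identifiability theory of time-contrastive learning (TCL) requires one feature for every nonstationary source, so that the classifier can be Bayes optimal. In applications there are far fewer features. We prove that TCL with $m$ features can nevertheless recover $m$ sources \emph{exactly}, under arbitrary invertible mixing and among any number of other nonstationary sources. Each of the others must be weak, but together they may carry almost all the information about the segments. For shallow modulations the selection rule is sharp: TCL ranks the sources as PCA does, and keeps the first $m$ with no contamination from the rest. For deep modulations we show that this fails, since two features can then encode all the sources at once. Finally, for Gaussian sources with Gaussian modulation of the mean, learning one feature at a time recovers the sources in order at every depth of modulation.
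\end{abstract}

\section{Introduction}

Nonlinear independent component analysis (ICA) asks when the causes behind a signal can be recovered without labels. Hyv\"arinen and Morioka \cite{HM} gave a constructive answer for nonstationary sources. Their method, time-contrastive learning, trains a network to tell which time segment a data point came from. They proved that the last hidden layer then equals the vector of modulated statistics $q(s_i)$ of the sources, up to an affine map.

That proof needs one feature per nonstationary source. The same paper suggests that a narrower layer reduces dimension in the manner of a nonlinear principal component analysis (PCA), and justifies this when all surplus sources are exactly stationary. Yet its brain imaging experiment uses 10 features for 306 channels, and surely more than ten processes in a brain change over time. Later identifiability theorems likewise start from a model that fits the data exactly, or from a classifier that is Bayes optimal \cite{HST,iVAE,SNICA,Zimmermann,CMM}. They do not say whether a narrow network returns some of the sources or mixtures of all of them.

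Experiments show that in contrastive learning some factors suppress others \cite{Chen}. Theory for narrow networks is available for quadratic objectives, which lead to eigenvalue problems \cite{Sprekeler,HaoChen}, and for linear encoders of Gaussian data \cite{Baptista}. The closest earlier result is that of Huang, Makur, Wornell and Zheng \cite{Huang}. They show that softmax regression approximately finds the leading maximal-correlation functions, when the \emph{entire} input is nearly independent of the label. That condition is lost as the number of nonstationary sources grows.

Here we analyse the ordinary logistic objective of TCL, with unrestricted features and no penalty, in the regime where no feature extractor comes close to the Bayes classifier.

First, we show that the global optimum consists exactly of the $m$ dominant sources, provided each remaining source is individually weak. The threshold depends neither on the number of sources nor on the mixing. When the modulations are shallow, any strict gap between the $m$-th source and the next suffices. This is an exact Eckart--Young theorem for TCL. To our knowledge it is the first exact recovery theorem for a logistic contrastive method of nonlinear ICA that has fewer features than informative sources.

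Second, we show that some weakness condition is necessary. With deep modulations, two features can capture nearly all the information in any fixed number of sources, and TCL prefers this to selecting among them.

Finally, we show that in the Gaussian location model this failure is caused by training the features jointly. Training them one after another gives the sources in order, with no weakness condition.

\section{Time-contrastive learning with a bottleneck}

Let $\x$ be a data point and $\tau$ the segment it belongs to. TCL with $m$ features has three ingredients:
\begin{enumerate}
\item a feature extractor $\h(\x)\in\R^m$;
\item weights $\w(\tau)\in\R^m$ and a bias $b(\tau)$ for each segment;
\item the objective $J=\E\,\ell(\x,\tau)$, to be maximized, where
\begin{equation}\label{eq:ell}
\ell(\x,\tau)=\w(\tau)^T\h(\x)+b(\tau)-\log \E_{\tau'}\exp\big(\w(\tau')^T\h(\x)+b(\tau')\big).
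\end{equation}
\end{enumerate}
With $T$ equally likely segments, $J$ is $\log T$ minus the cross-entropy of multinomial logistic regression. We let $\tau$ be a general random variable, which is the idealization of many long segments. As in \cite{HM}, the network has unlimited capacity. Thus $\h,\w,b$ are any measurable functions for which the normalizer in \eqref{eq:ell} is finite almost surely.

\section{TCL as low-rank approximator of log-pdf ratios}

Let $P$ be the joint law of $(\x,\tau)$, and $P_\otimes$ the product of its marginals. Since $e^\ell P_\otimes$ is a probability measure,
\begin{equation}\label{eq:KL}
J=I(\x;\tau)-\mathrm{KL}(P\,\|\,e^\ell P_\otimes),
\qquad\text{and likewise}\qquad J\le I(\h(\x);\tau).
\end{equation}
The mutual information $I(\x;\tau)$ is finite in all models below.

Say that a kernel has \emph{rank} at most $d$ if it is a sum of $d$ products of a function of its first argument and a function of its second. Apart from terms that depend on $\x$ alone or $\tau$ alone, $\ell$ has rank at most $m$. So TCL fits a low-rank kernel to $\log (dP/dP_\otimes)$.

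If the fit can be exact, one equates the two kernels and solves for $\h$, as in \cite{HM}. In our setting the divergence in \eqref{eq:KL} can grow in proportion to the number of sources. There is then no equation to solve, and we must compare all low-rank kernels directly, including those that take huge values on rare events.

\section{Nonlinear ICA model with a nonstationary background}\label{sec:model}

We observe $\x=\mathbf f(\s)$, where $\mathbf f$ is measurable and injective. Given $\tau$, the sources $s_1,\dots,s_n$ are independent, and the law of $s_i$ is determined by a modulation parameter $u_i(\tau)$. The $u_i$ are mutually independent. We identify $\tau$ with $(u_1,\dots,u_n)$; any further independent randomness in $\tau$ can be treated as the parameter of a dummy source.

The nonstationarity of source $i$ is described by the ratio
\[
r_i(s_i,u_i)=p(s_i\mid u_i)/p(s_i).
\]
Norms of $r_i-1$ are taken under the product of the marginals. We write $\rho_i$ for the maximal correlation between a function of $s_i$ and a function of $u_i$, so that $\rho_i\le\|r_i-1\|_2$.

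The sources to be recovered follow the exponential family of \cite{HM}. For them $u_i=\xi_i$ is real and
\begin{equation}\label{eq:expfam}
p(s_i\mid\xi_i)\propto p_i(s_i)\exp\big(\delta\,\xi_i\,q_i(s_i)\big),
\end{equation}
where $p_i$ is a baseline density and $\delta\in(0,1]$ is the \emph{depth} of the modulation. We call such a source \emph{regular} if the following hold.
\begin{itemize}
\item $\xi_i$ lives on a compact interval, on which its density is bounded away from $0$ and $\infty$.
\item $\int e^{tq_i}p_i<\infty$ for all $t$ in an open interval containing $0$ and that compact interval.
\item For some $C,\kappa>0$ and every interval $A$, the baseline probability of $q_i(s_i)\in A$ is at most $C|A|^\kappa$.
\end{itemize}
Gaussian and Laplacian sources with modulated variance are the standard examples. We define the \emph{strength} $\sigma_i$ of the source by
\[
\sigma_i^2=\mathrm{Var}_{p_i}(q_i)\,\mathrm{Var}(\xi_i).
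\]
The other sources form the \emph{background}. They need not belong to any parametric family.

\section{Solving nonlinear PCA by TCL}

Write $\q=(q_1(s_1),\dots,q_m(s_m))^T$ and $I^*=\sum_{i\le m}I(s_i;u_i)$. The features $\h=\q$ attain $J=I^*$. Our main result says that nothing else does as well.

\begin{Theorem}\label{thm:main}
Fix $p_i$, $q_i$ and the law of $\xi_i$ for $m$ regular sources. There exist $\nu\ge2$ and $c>0$, and for every $\gamma\in(0,1)$ and $K<\infty$ there exists $\delta_0>0$, with the following property. Assume:
\begin{enumerate}\def\labelenumi{A\theenumi.}
\item The data follow the model of Section~\ref{sec:model}. The first $m$ sources are the given ones, with depth $\delta$. The total number $n$ of sources is arbitrary.
\item TCL is applied with $m$ features.
\item With $\varepsilon=\max_{i>m}\|r_i-1\|_\nu$ and $\rho=\max_{i>m}\rho_i$, one of the following holds:
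\begin{enumerate}
\item[(a)] $\varepsilon\le c\,\delta$;
\item[(b)] $\delta\le\delta_0$, $\ \varepsilon\le K\delta$, and $\rho\le(1-\gamma)\,\delta\min_{i\le m}\sigma_i$.
\end{enumerate}
\end{enumerate}
Then the maximum of $J$ is $I^*$, and every maximizer satisfies
\begin{equation}\label{eq:exact}
\q=\mathbf A\h(\x)+\mathbf d\quad\text{almost surely}
\end{equation}
for an invertible matrix $\mathbf A$ and a vector $\mathbf d$. More generally, for every $(\h,\w,b)$ there are such $\mathbf A,\mathbf d$ with
\begin{equation}\label{eq:stable}
\E\min\{1,|\q-\mathbf A\h(\x)-\mathbf d|\}\le C\delta^{-1}\sqrt{I^*-J},
\end{equation}
where $C$ does not depend on $n$, $\mathbf f$, $\delta$ or the background.
\end{Theorem}

Assumption A3 bounds a maximum over the background, not a sum. Hence $I(\x;\tau)$ can exceed $I^*$ by any factor. By \eqref{eq:stable}, the conclusion also applies approximately to networks that are only close to optimal.

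\medskip\noindent
\textit{Sketch of proof} (the full proof is in the supplementary material). We compare $P$ with the law $P_0$ in which the background is made independent of $\tau$. Under $P_0$ the features $\q$ are Bayes optimal, and a deviation of size $\zeta$ in the logits loses an amount of order $\zeta^2$. Under $P$ the deviation may also gain something. The key lemma shows that, although $P$ and $P_0$ may be nearly singular, a low-rank kernel can distinguish them only by $\varepsilon$ times its $L^p$ norm, with $p$ close to $1$. To gain anything, both $\h$ and $\w$ must depend on the background. All $m$ dimensions are already in use, so each can deviate only by order $\zeta$. The gain is therefore of order $\varepsilon\zeta^2$, which is less than the loss. In case (b), the Eckart--Young theorem gives the sharp constant in this comparison. \qed

\begin{Corollary}[Nonlinear PCA]\label{cor:pca}
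Let all $n$ sources be regular with depth $\delta$, and let $|\xi_i|\le B$ and $\int e^{|q_i|/B}p_i\le B$ for all $i$. Suppose that
\[
\sigma_1\ge\dots\ge\sigma_m>\sigma_{m+1}\ge\dots\ge\sigma_n .
\]
Then there is $\delta_0>0$ such that for $\delta\le\delta_0$, every maximizer of TCL with $m$ features satisfies \eqref{eq:exact}. The number $\delta_0$ depends only on the first $m$ sources, on $B$ and on $\sigma_{m+1}/\sigma_m$.
\end{Corollary}
\noindent\textit{Proof:}
Expanding \eqref{eq:expfam} in $\delta$ gives
\[
r_i-1=\delta(\xi_i-\E\xi_i)(q_i-\E_{p_i}q_i)+O\big(\delta^2(1+|q_i|)^3e^{C\delta|q_i|}\big),
\]
with constants depending only on $B$. The marginal density of $s_i$ is $p_i\exp O(\delta(1+|q_i|))$. For small $\delta$ the remainder is therefore $O(\delta^2)$ in $L^\nu$, uniformly in $i$. Hence $\varepsilon=O(\delta)$ and $\rho\le\delta\sigma_{m+1}+O(\delta^2)$, so A3(b) holds. \qed

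\medskip
The remaining linear mixing is removed in the same way as in \cite{HM}.

\begin{Corollary}
Under the assumptions of Theorem~\ref{thm:main}, suppose that at most one of $q_1(s_1),\dots,q_m(s_m)$ is Gaussian. Then TCL followed by linear ICA recovers each of them, up to order, scale and an additive constant.
\end{Corollary}
\noindent\textit{Proof:}
The entries of $\q$ are independent because the modulations are. So \eqref{eq:exact} is a linear ICA model with at most one Gaussian component, and such a model is identifiable \cite{Comon}. \qed

\paragraph{Summary of theory}
A narrow TCL network does not compromise between the dominant sources and an individually weak background. Its optimum discards the background completely, however large the background is. For shallow modulations, the dominant sources are simply those with the $m$ largest strengths.

\paragraph{Extension 1: Deep modulations}
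One might expect that TCL always selects the most informative sources, at least when they are much more informative than the others. This is false.

\begin{Theorem}\label{thm:hash}
Fix $n$, exponents $c_1,\dots,c_n>0$, and independent $u_i$ with bounded densities and finite variances. Given $\tau$, let $s_i$ be Gaussian, either with mean $0$ and log standard deviation $R^{c_i}u_i$, or with mean $R^{c_i}u_i$ and variance $1$. As $R\to\infty$, we have $I(s_i;\tau)\le c_i\log R+O(1)$, while TCL with two features attains
\[
J\ge(1-o(1))\,(c_1+\dots+c_n)\log R .
\]
Consequently, for every $m\ge2$ and all large $R$, a feature extractor that ignores even one source falls short of the supremum of $J$ by at least $\frac12\min_ic_i\log R$.
\end{Theorem}

The two features in the proof encode the label of a cell in a fine partition, and the cells may be labelled in any order. So the objective can reach a fraction $1-o(1)$ of its Bayes value with features that respect none of the source structure.

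\paragraph{Extension 2: One feature at a time}
In \emph{deflationary TCL}, stage $k$ keeps $h_i,w_i$ fixed for $i<k$. It maximizes $J$ over one new square-integrable pair $h_k,w_k$ and an integrable bias $b$.

\begin{Theorem}\label{thm:defl}
Let the $u_i$ be independent standard Gaussians, and given $\tau$ let $s_i\sim N(\rho_iu_i,1-\rho_i^2)$, where $1>\rho_1>\dots>\rho_n>0$. Then at each stage $k\le n$ of deflationary TCL the maximum is attained, and every maximizer has $h_k(\x)=c_ks_k+d_k$ almost surely, with $c_k\ne0$.
\end{Theorem}

After rescaling, this model includes the second model of Theorem~\ref{thm:hash} with Gaussian $u_i$ and distinct exponents. In linear PCA, joint and sequential optimization find the same subspace. For TCL on these data, sequential optimization finds the sources and joint optimization does not.

\section{Conclusion}

Exact source recovery by TCL does not require a Bayes optimal classifier. A network with $m$ features recovers $m$ dominant sources among arbitrarily many weak ones, and for shallow modulations it performs a nonlinear PCA in a precise sense. Deep modulations can destroy this behaviour, and in the Gaussian location model deflation restores it.

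These results concern the population objective with independent modulations. They do not address convergence of gradient descent. We have not computed the constants in Theorem~\ref{thm:main}, and the location of the transition between Theorems~\ref{thm:main} and~\ref{thm:hash} remains open.

\appendix
\section*{Supplementary Material}

\subsection*{Proof of Theorem \ref{thm:main}}

\paragraph{Notation}
Identify $\x$ with $(a,z)$, where $a=(s_1,\dots,s_m)$ and $z$ collects the background sources. Similarly write $\tau=(\xib,v)$. Under $P$, the pairs $(a,\xib)$ and $(z,v)$ are independent. Put
\[
r=\prod_{i\le m}r_i,\qquad P_0=rP_\otimes,\qquad \G(F)=\E_PF-\E_0F .
\]
Under $P_0$, the variables $(a,\xib)$, $z$ and $v$ are independent. Hence $\G(F)=0$ for integrable $F$ that depend only on $(\x,\xib)$ or only on $(a,\tau)$. Norms are under $P_0$ unless stated otherwise.

Constants $C$ depend only on the $m$ regular sources, unless indicated, and are uniform in $\delta$. The letter $W$ denotes a weight of the form $C(1+|\q|)^C$, which may change from line to line. Regularity gives three facts.
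\begin{enumerate}
\item[(F1)] All moments of $\q$ are bounded.
\item[(F2)] $|\log r|\le C\delta(1+|\q|)$ and $r\le W$. In particular $|r-1|\le\delta W$.
\item[(F3)] There is $\kappa\in(0,1]$ such that $P\big(|\mathbf g^T\q+g_0|<t(|\mathbf g|+|g_0|)\big)\le Ct^\kappa$ for all $\mathbf g,g_0$ and $t>0$. The same holds with $\xib$ in place of $\q$.
\end{enumerate}
Indeed, $\delta\xi_i$ stays in a compact part of the interval on which the moment generating function is finite. This gives (F1). It also shows that $\log p(a\mid\xib)$ is $C\delta(1+|\q|)$-Lipschitz in $\xib$, which gives the first part of (F2). For the second part, bound $p(a)=\E_{\xib'}p(a\mid\xib')$ from below using only $|\xib'-\xib|\le(1+|\q|)^{-1}$.

For (F3), the marginal law of $s_i$ has a density with respect to $p_i$ that is bounded in some $L^{1+c'}$, $c'>0$. By H\"older's inequality it inherits the interval bound, with a smaller exponent. Normalize $|\mathbf g|+|g_0|=1$ and let $t$ be small. If $|\mathbf g|\ge\sqrt t$, apply the interval bound to the coordinate with the largest coefficient, using independence. Otherwise the event forces $|\q|\ge1/(2\sqrt t)$, and (F1) applies. The argument for $\xib$ is the same.

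\subsubsection*{Step 1. Low-rank kernels barely see the background}

\begin{Lemma}\label{lem:bg}
For every $p\in(1,2)$ there are $\nu\ge2$ and $C$, depending only on $p$ and $m$, such that the following holds when $\varepsilon\le1/\nu$. Suppose that for each fixed $(a,\xib)$, the function $F$ is the maximum of two kernels in $(z,v)$ of rank at most $2m+2$. Then
\[
|\G(F)|\le C\varepsilon\|F\|_p .
\]
\end{Lemma}

\begin{proof}
By Jensen's inequality it suffices to treat fixed $(a,\xib)$. Let $Q$ be the joint law of $(z,v)$ and $Q_0$ the product of its marginals. Let $\nu'$ be the exponent conjugate to $\nu$.

\emph{Products.} We use the inequality of Ricard and Xu \cite{RX}: for complex $\phi$ and $1<\nu'\le2$,
\[
\|\phi\|_{\nu'}^2\ge|\E\phi|^2+(\nu'-1)\|\phi-\E\phi\|_{\nu'}^2 .
\]
Let $t$ be complex with $|t|\varepsilon\le\nu'-1$, and let $i>m$. The kernel $r_i-1$ has mean zero in each variable. So the inequalities of H\"older and Cauchy--Schwarz give
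\[
\big|\E_\otimes[(1+t(r_i-1))\phi(s_i)\psi(u_i)]\big|
\le|\E\phi||\E\psi|+(\nu'-1)\|\phi-\E\phi\|_{\nu'}\|\psi-\E\psi\|_{\nu'}
\le\|\phi\|_{\nu'}\|\psi\|_{\nu'} .
\]
Thus $1+t(r_i-1)$ is the kernel of a contraction from $L^{\nu'}$ to $L^\nu$. Since $\nu'\le\nu$, Minkowski's integral inequality shows that a tensor product of such contractions is again one \cite{Beckner}. Therefore the polynomial
\[
t\mapsto\E_{Q_0}\Big[\phi(z)\psi(v)\prod_{i>m}(1+t(r_i-1))\Big]
\]
is bounded by $\|\phi\|_{\nu'}\|\psi\|_{\nu'}$ on $|t|\le(\nu'-1)/\varepsilon$. Comparing $t=1$ with $t=0$ by the Schwarz lemma,
\[
|\E_Q\phi\psi-\E_{Q_0}\phi\psi|\le2\nu\varepsilon\|\phi\|_{\nu'}\|\psi\|_{\nu'} .
\]
If $S$ is a disjoint union of $N$ product sets, summation and H\"older's inequality now give
\begin{equation}\label{eq:rect}
|Q(S)-Q_0(S)|\le2\nu\varepsilon\,N^{1/\nu}Q_0(S)^{1-1/\nu}.
\end{equation}

\emph{Partitions.} This step is the random sampling construction of cuttings \cite{Clarkson,HW}. Consider a kernel $\phi(z)^T\psi(v)$ with $\phi,\psi\in\R^d$, and let $0<\lambda\le1$. A \emph{cell} is the set of combinations, with strictly positive coefficients, of at most $d$ given vectors. A vector $\psi$ \emph{splits} the cell if it has a positive inner product with one of these vectors and a negative one with another. If $\psi$ does not split the cell, the sign of $\phi^T\psi$ is constant as $\phi$ ranges over it.

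The sets of splitting vectors are Boolean combinations of $2d$ half-spaces, so they form a Vapnik--Chervonenkis class. By the $\epsilon$-net theorem \cite{HW}, some set of at most $C\lambda^{-2}$ vectors meets every one of them that has probability above $\lambda$ under the law of $\psi(v)$. Add the coordinate vectors to this net. The hyperplanes orthogonal to its elements cut $\R^d$ into pointed cones, and the total number of extreme rays is polynomial in $1/\lambda$. By Carath\'eodory's theorem, the cells spanned by extreme rays of a common cone cover $\R^d$. No element of the net splits such a cell.

We thus obtain a partition of the $z$-space into at most $C\lambda^{-C}$ parts, with $C$ depending only on $d$. On each part the sign of the kernel does not depend on $z$, except for $v$ in a set of probability at most $\lambda$.

\emph{Level sets.} Let $S$ be $\{F>t\}$ or $\{F<-t\}$. It is the union or the intersection of the positivity sets of two kernels of rank at most $2m+3$. Refine the two partitions and delete the exceptional sets. This gives $S_\lambda\subset S$ with $Q_0(S\setminus S_\lambda)\le\lambda$, whose section at $z$ depends only on which of at most $C\lambda^{-C}$ parts contains $z$.

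Assume $Q_0(S)>0$, since otherwise $Q(S)=0$ too, and take $\lambda_j=2^{-j}Q_0(S)$. Apply \eqref{eq:rect} to $S_{\lambda_0}$ and to the two differences of $S_{\lambda_j}$ and $S_{\lambda_{j+1}}$. Each difference has measure at most $\lambda_j$ and consists of at most $C\lambda_j^{-C}$ product sets. Since $Q\ll Q_0$, summing over $j$ yields
\[
|Q(S)-Q_0(S)|\le C_\nu\,\varepsilon\,Q_0(S)^{1-C_1/\nu}
\]
for $\nu>C_1$, where $C_1$ depends only on $m$. Choose $\nu$ so that $p(1-C_1/\nu)>1$. Insert $Q_0(|F|>t)\le\min\{1,t^{-p}\E_{Q_0}|F|^p\}$ and integrate over $t>0$.
\end{proof}

\subsubsection*{Step 2. Gain and loss}

Up to terms in $\x$ alone or $\tau$ alone, $\log r$ equals $\delta\q^T\xib$. So $\ell=\log r$ is attainable with $\h=\q$, and it gives $J=I^*$. For a general $\ell$, after rescaling $\w$ we can write
\begin{equation}\label{eq:D}
\ell-\log r=\delta D,\qquad D=\h(\x)^T\w(\tau)-\q^T\xib+\alpha(\x)+\beta(\tau).
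\end{equation}
Then $\E_0e^{\delta D}=1$ and $J-I^*=\delta\,\E_PD$. Define
\[
\chi(t)=\max\{t,-2/\delta\},\qquad \zeta=\|\chi(D)\|_2,\qquad
\Ls=\delta^{-2}\,\E_0\big[e^{\delta D}-1-\delta\chi(D)\big].
\]
Both $\zeta$ and $\Ls$ are finite. We have $D\le\chi(D)$, and $e^t-1-\max\{t,-2\}\ge\frac14\max\{t,-2\}^2$ for all real $t$. Hence
\begin{equation}\label{eq:basic}
J-I^*\le\delta\,\G(\chi(D))-\delta^2\Ls,\qquad \Ls\ge\zeta^2/4 .
\end{equation}
Lemma~\ref{lem:bg} bounds the gain $\G(\chi(D))$ by $C\varepsilon\zeta$. The next two steps improve this to $C\varepsilon\zeta^2$ for small $\zeta$.

\subsubsection*{Step 3. A small loss forces nearly correct features}

Put
\[
D_1=(\h-\q)^T\xib+\alpha,\qquad D_2=\q^T(\w-\xib)+\beta,\qquad D_3=(\h-\q)^T(\w-\xib),
\]
so that $D=D_1+D_2+D_3$. Put also $X=|\h-\q|+|\alpha|$ and $Y=|\w-\xib|+|\beta|$, and let $\bar X=\min\{X,1\}$ and $\bar Y=\min\{Y,1\}$. Then
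\begin{equation}\label{eq:sizes}
|D_1|\le CX,\qquad |D_2|\le(1+|\q|)Y,\qquad |D_3|\le XY .
\end{equation}

\begin{Lemma}\label{lem:rigid}
There is $\zeta_0>0$ such that if $\zeta\le\zeta_0$, one can apply an invertible affine map to $\h$, and adjust $\w,\alpha,\beta$ without changing $D$, so that
\[
\|\bar Y\|_2\le C\zeta,\qquad \bar X\le W e(\x)\ \text{ for some } e \text{ with }\ \|e\|_2\le C\zeta .
\]
In particular $\|W\bar X\|_p\le C_p\zeta$ for every $p<2$.
\end{Lemma}

\begin{proof}
Fix small balls around $m+1$ affinely independent points in the support of $\q$, and do the same for $\xib$. Draw $\x^0,\dots,\x^m$ and $\tau^0,\dots,\tau^m$ independently from the marginals conditioned on these balls. The balls have probability bounded below, and $r$ is bounded below for bounded $\q$. So some outcome of the draw satisfies
\[
|D(\x^i,\tau^j)|\le C\zeta,\qquad \E_\tau\min\{|D(\x^i,\tau)|,1\}^2\le C\zeta^2\qquad\text{for all }i,j.
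\]
Taking double differences gives
\[
(\h(\x^i)-\h(\x^0))^T(\w(\tau^j)-\w(\tau^0))=(\q^i-\q^0)^T(\xib^j-\xib^0)+O(\zeta).
\]
For small $\zeta_0$ this $m\times m$ matrix is invertible, so the $\h(\x^i)$ are affinely independent. Transform $\h$ so that $\h(\x^i)=\q^i$, compensating in $\w$ and $\beta$. Adding constants to $\w$ and $\beta$ lets us subtract any affine function of $\h$ from $\alpha$, so we may also arrange $\alpha(\x^i)=0$. Now $D(\x^i,\tau)=(\q^i)^T(\w-\xib)+\beta$. Hence $Y\le C\max_i|D(\x^i,\tau)|$, which proves the first bound.

Let $e(\x)^2=\E_0[\min\{|D|,1\}^2+\bar Y^2\mid\x]$, so that $\|e\|_2\le C\zeta$. Fix $\x$. By (F2) and (F3) there is $t=1/W\le1$ with $P_0(|D_1|<tX\mid\x)\le1/4$. If $e>t/4$, then $\bar X\le4e/t$. Otherwise Markov's inequality provides a $\tau$ with $|D_1|\ge tX$, $|D|\le2e$ and $Y\le2e$. By \eqref{eq:sizes}, $tX\le2e(2+|\q|+X)$, and so $X\le4e(2+|\q|)/t$. The last assertion follows from H\"older's inequality and (F1).
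\end{proof}

If $\zeta=0$, then $J=I^*$ and Lemma~\ref{lem:rigid} gives \eqref{eq:exact}. In general the left side of \eqref{eq:stable} can be made at most $C\zeta$; this is trivial for $\zeta>\zeta_0$. It therefore remains to prove, for $\zeta>0$, that
\begin{equation}\label{eq:goal}
J-I^*\le-c_1\delta^2\zeta^2
\end{equation}
with a constant $c_1>0$. From now on we use the representation of Lemma~\ref{lem:rigid} whenever $\zeta\le\zeta_0$.

\subsubsection*{Step 4. The gain is quadratic}

Let $\theta>0$ be a small constant, chosen below, and put $p=1/(1-\theta)$. Call $\x$ \emph{small} if $X\le\zeta^{2\theta}$ and \emph{large} otherwise. Call it \emph{tiny} if $X\le\zeta^{1/2}$. Use the same words for $\tau$, with $Y$ in place of $X$. Let
\[
\Omega=\{|\q|\le\zeta^{-\theta}\},\qquad F_3=D_3\,\one_\Omega\,\one\{\x\text{ and }\tau\text{ small}\}.
\]

\begin{Lemma}\label{lem:local}
One can choose $\theta$, and decrease $\zeta_0$, so that for $0<\zeta\le\zeta_0$ there are square-integrable functions $F_1(\x,\xib)$ and $F_2(a,\tau)$ with
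\[
\|\chi(D)-F_1-F_2-F_3\|_p\le C\zeta^{2+\kappa/10}.
\]
\end{Lemma}

\begin{proof}
Write $A\preceq B$ if $A\le C_\theta\zeta^{-C\theta}B$, where the constant in the exponent does not depend on $\theta$. All events below are intersected with $\Omega$, and $F_1,F_2$ are zero off $\Omega$. On $\Omega$ we have $W\preceq1$. By Lemma~\ref{lem:rigid}, each of $\x$ and $\tau$ is large with probability $\preceq\zeta^2$, and fails to be tiny with probability $\preceq\zeta$.

Call $\xib$ \emph{typical} if $P(\tau\text{ tiny}\mid\xib)\ge1/2$, and call $a$ typical if $P(\x\text{ tiny}\mid a)\ge1/2$. Each is atypical with probability $\preceq\zeta$. Define
\begin{align*}
E_1&=\{\x\text{ large},\ \xib\text{ typical},\ |D_1|\ge\zeta^{1/4}X\},
& F_1&=D_1\one\{\x\text{ small}\}+\chi(D_1)\one_{E_1},\\
E_2&=\{\tau\text{ large},\ a\text{ typical},\ |D_2|\ge\zeta^{1/4}Y\},
& F_2&=D_2\one\{\tau\text{ small}\}+\chi(D_2)\one_{E_2},
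\end{align*}
and let $Z=\chi(D)-F_1-F_2-F_3$. We bound $Z$ on three regions.

(i) If $\x$ and $\tau$ are both small, then $|D|\le1$ by \eqref{eq:sizes}. So $\chi(D)=D$ and $Z=0$.

(ii) Consider $E_1\cap\{\tau\text{ tiny}\}$. Here
\[
|D_2|+|D_3|\le(1+|\q|+X)\zeta^{1/2}\preceq\zeta^{1/2}X\le\zeta^{1/4}|D_1| .
\]
The function $\chi$ satisfies $|\chi((1+t')t)-\chi(t)|\le|t'||\chi(t)|$ for $|t'|\le1$. Hence $|\chi(D)-\chi(D_1)|\preceq\zeta^{1/4}|\chi(D_1)|$. Moreover $F_3=0$, $|F_2|=|D_2|\preceq\zeta^{1/2}$, and $|\chi(D_1)|\ge\zeta^{1/4+2\theta}$. For small $\theta$ and $\zeta_0$ we conclude that
\[
|\chi(D_1)|\le2|\chi(D)|,\qquad |Z|\preceq\zeta^{1/4}|\chi(D)| .
\]
The same holds on $E_2\cap\{\x\text{ tiny}\}$, with the indices exchanged. These two events have probability $\preceq\zeta^2$.

(iii) What remains lies off $\Omega$, which has probability at most $C_\theta\zeta^3$ by (F1), or has a large argument for which a further condition in (ii) fails. Under $P_\otimes$, given the large argument, such a failure has probability $\preceq\zeta+\zeta^{\kappa/4}$ by the bounds above and (F3). Since $r\preceq1$ on $\Omega$, this region has $P_0$-probability $\preceq\zeta^{2+\kappa/4}$.

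We also need $\|Z\|_2\preceq\zeta$. Under $P_0$, $v$ is independent of $(\x,\xib)$. So typicality and (ii) give
\[
\E_0[\chi(D_1)^2\one_{E_1}]\le2\,\E_0[\chi(D_1)^2\one_{E_1}\one\{\tau\text{ tiny}\}]\le8\zeta^2 ,
\]
and likewise for $E_2$. The other terms of $F_1,F_2,F_3$ have $L^2$ norm $\preceq\zeta$ by \eqref{eq:sizes} and Lemma~\ref{lem:rigid}.

Finally use $\|Z\one_A\|_p\le\|Z\one_A\|_2\,P_0(A)^{1/2-\theta}$. Region (ii) contributes $\preceq\zeta^{2+1/4}$, and region (iii) contributes $\preceq\zeta^{2+\kappa/8}$. Choosing $\theta$ small enough proves the lemma.
\end{proof}

This fixes $\theta$ and $p$, and hence the exponent $\nu$ in Lemma~\ref{lem:bg}. We take $c$ and $\delta_0$ small enough that $\varepsilon\le1/\nu$. For fixed $(a,\xib)$, the function $Z$ is a maximum of two kernels of rank at most $2m+2$. Since $\G(F_1)=\G(F_2)=0$, we obtain
\begin{equation}\label{eq:localgain}
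|\G(\chi(D))-\G(F_3)|\le C\varepsilon\zeta^{2+\kappa/10}\qquad(\zeta\le\zeta_0).
\end{equation}
Moreover $r\le W$, and $\x,\tau$ are independent under $P_\otimes$. Therefore
\begin{equation}\label{eq:F3}
\|(1+|\q|)F_3\|_p\le\|W\bar X\|_p\|\bar Y\|_p\le C\zeta^2 .
\end{equation}

\paragraph{Conclusion under A3(a)}
By \eqref{eq:localgain}, \eqref{eq:F3} and Lemma~\ref{lem:bg}, we have $\G(\chi(D))\le C\varepsilon\zeta^2$ for $\zeta\le\zeta_0$. For $\zeta>\zeta_0$ the same follows from $\G(\chi(D))\le C\varepsilon\zeta$. So \eqref{eq:basic} gives $J-I^*\le\delta\zeta^2(C\varepsilon-\delta/4)$. This is \eqref{eq:goal} if $c\le1/(8C)$.

\subsubsection*{Step 5. The sharp constant}

Let $\sigma(\delta)=\min_{i\le m}(\mathrm{Var}(q_i)\mathrm{Var}(\xi_i))^{1/2}$, with the variances now taken under $P$. As $\delta\to0$, it tends to $\min_{i\le m}\sigma_i$.

\begin{Lemma}\label{lem:EY}
If $\hat D\in L^2(P_\otimes)$ has the form \eqref{eq:D}, then $\G(\hat D)\le\dfrac{\rho}{2\sigma(\delta)}\,\E_\otimes\hat D^2$.
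\end{Lemma}

\begin{proof}
Regard elements of $L^2(P_\otimes)$ as Hilbert--Schmidt operators. Centring $\hat D$ in both arguments gives $H-H_0$, where $H$ has rank at most $m$ and $H_0=(\q-\E\q)^T(\xib-\E\xib)$. The operator $H_0$ has $m$ nonzero singular values, the least of which is $\sigma(\delta)$.

Let $\Delta=r\,(\prod_{i>m}r_i-1)$, so that $\G(F)=\langle\Delta,F\rangle$. As an operator, $\Delta$ is the tensor product of a conditional expectation and a centred one. Its operator norm is $\rho$, because the maximal correlation of independent pairs is the largest of the individual maximal correlations \cite{Wits}. We may assume $\rho>0$. Furthermore, $\Delta$ annihilates functions of $\xib$, and its adjoint annihilates functions of $a$.

Put $t=\sigma(\delta)/\rho$. The singular values of $H_0+t\Delta$ are those of $H_0$ together with those of $t\Delta$, and the former are the $m$ largest. By the Eckart--Young theorem, $H_0$ is a best approximation of rank $m$, so $\|H_0+t\Delta-H\|^2\ge\|t\Delta\|^2$. Expanding gives
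\[
2t\,\G(\hat D)=2t\langle\Delta,H-H_0\rangle\le\|H-H_0\|^2\le\E_\otimes\hat D^2 .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:reduce}
For all $\eta>0$ and $\zeta_2<\infty$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $0<\zeta\le\zeta_2$, then some $\hat D$ of the form \eqref{eq:D} satisfies
\[
|\G(\chi(D))-\G(\hat D)|\le\eta\,\varepsilon\Ls,\qquad \E_\otimes\hat D^2\le(2+\eta)\Ls .
\]
\end{Lemma}

\begin{proof}
The integrand defining $\Ls$ is nonnegative. So if $|D|\le M$ and $|\q|\le M$ on a product set $U\times V$, Taylor expansion and (F2) give
\begin{equation}\label{eq:taylor}
\E_\otimes[D^2;U\times V]\le(2+o(1))\Ls\qquad(\delta\to0),
\end{equation}
uniformly for fixed $M$. We treat small $\zeta$ first. This fixes a number $\zeta_1$ for the second case.

\emph{Case $\zeta\le\zeta_1$.} Choose $M\ge1$, and then $\zeta_1\le\zeta_0$ with $\zeta_1^{-\theta}\ge M$. Let $U=\{\x\text{ small},\ |\q|\le M\}$ and $V=\{\tau\text{ small}\}$, and put
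\[
\hat D=D_1\one_U+D_2\one_V+D_3\one_{U\times V}.
\]
This has the form \eqref{eq:D}: it replaces $(\h,\alpha)$ by $(\q,0)$ off $U$, and $(\w,\beta)$ by $(\xib,0)$ off $V$. We have $\G(F_3)-\G(\hat D)=\G(F_3\one\{|\q|>M\})$. So \eqref{eq:localgain}, \eqref{eq:F3} and Lemma~\ref{lem:bg} give
\[
|\G(\chi(D))-\G(\hat D)|\le C\varepsilon\zeta^2(\zeta^{\kappa/10}+M^{-1}).
\]
On $U\times V$ we have $\hat D=D$ and $|D|\le1$, so \eqref{eq:taylor} applies. Off $U\times V$, \eqref{eq:sizes} and Lemma~\ref{lem:rigid} give
\[
\E_\otimes[\hat D^2;(U\times V)^c]\le C_M\zeta^2P(V^c)+C\zeta^2\,\E[(1+|\q|)^2;U^c]
\le\zeta^2\big(C_M\zeta^{2-4\theta}+CM^{-1}\big).
\]
Since $\zeta^2\le4\Ls$, it suffices to take $M$ large, then $\zeta_1$ small, and then $\delta_0$ small.

\emph{Case $\zeta_1\le\zeta\le\zeta_2$.} Here constants may depend on $\zeta_2$. Fix $\lambda\in(0,1/4)$. We claim that for some $M$ and all small $\delta$, there are sets $U,V$ of probability at least $1-\lambda$ such that $|D|\le M$ and $|\q|\le M$ on $U\times V$.

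Write $D=\phi(\x)^T\psi(\tau)$ with $\phi,\psi\in\R^d$ and $d=2m+2$. Draw $N$ points $\x^i$ and $N$ segments $\tau^j$, all independent. Let $U$ be the set of $\x$ for which $\phi(\x)/d$ lies in the convex hull of the $\pm\phi(\x^i)$, and define $V$ likewise. Among any $N+1$ vectors, select a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, $P(U^c)$ and $P(V^c)$ therefore have expectation at most $d/(N+1)$.

For $M_0\le2/\delta$, Markov's inequality and (F2) give $P_\otimes(|D|>M_0)\le\zeta_2^2/M_0^2+C\delta$. Take $N$ large, then $M_0$ large, and then $\delta$ small. With positive probability, $P(U^c)$ and $P(V^c)$ are at most $\lambda/2$ and all $N^2$ values $|D(\x^i,\tau^j)|$ are at most $M_0$. For such an outcome, $|D|\le d^2M_0$ on $U\times V$. Intersecting $U$ with $\{|\q|\le M\}$ for a large $M$ proves the claim.

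Let $k=D+\q^T\xib$. For small $\delta$ we have $D=\chi(D)$ and $r\ge1/2$ on $U\times V$, so $\E_\otimes[k^2;U\times V]\le C$. Define $\hat k$ from $k$ by replacing every $\x\notin U$ by one fixed $\x^*\in U$, and every $\tau\notin V$ by one fixed $\tau^*\in V$. Averaging over $\x^*$ and $\tau^*$ shows that they can be chosen with $\E_\otimes[\hat k^2;(U\times V)^c]\le C\lambda$.

Then $\hat D=\hat k-\q^T\xib$ has the form \eqref{eq:D}, equals $\chi(D)$ on $U\times V$, and satisfies
\[
\E_\otimes[\hat D^2;(U\times V)^c]\le C\lambda^{1/2}.
\]
The set $(U\times V)^c$ has $P_0$-probability at most $2\lambda$. By H\"older's inequality, (F1) and (F2),
\[
\|\chi(D)-\hat D\|_p\le C(\lambda^{1/2-\theta}+\lambda^{1/4}).
\]
Now apply Lemma~\ref{lem:bg} to $\chi(D)-\hat D$, and use \eqref{eq:taylor}. Since $\Ls\ge\zeta_1^2/4$, it suffices to take $\lambda$ small and then $\delta_0$ small.
\end{proof}

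\paragraph{Conclusion under A3(b)}
Lemma~\ref{lem:bg} gives $\G(\chi(D))\le CK\delta\zeta$. So \eqref{eq:goal} follows from \eqref{eq:basic} when $\zeta\ge\zeta_2:=8CK$. For $\zeta\le\zeta_2$, combine \eqref{eq:basic} with Lemmas~\ref{lem:EY} and~\ref{lem:reduce}:
\[
J-I^*\le\delta^2\Ls\Big[(1-\gamma)\frac{\min_{i\le m}\sigma_i}{\sigma(\delta)}\Big(1+\frac\eta2\Big)+\eta K-1\Big].
\]
For small $\eta$ and $\delta_0$ the bracket is at most $-\gamma/2$. This proves \eqref{eq:goal} and the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:hash}}

Let $t_i=\log|s_i|$ in the first model and $t_i=s_i$ in the second. In both, $t_i$ is sufficient for $u_i$, and $t_i=R^{c_i}u_i+g_i$. The noise $g_i$ is independent of $u_i$, has finite differential entropy, and satisfies $P(|g_i|>d)\le Ce^{-d}$. Bounding the entropy of $t_i$ by that of a Gaussian with the same variance gives $I(s_i;\tau)\le c_i\log R+O(1)$.

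Cut the $i$-th axis into $N_i=\lfloor R^{c_i}/\log^2R\rfloor$ intervals that are equally likely for $R^{c_i}u_i$. Label the resulting $N=\prod_iN_i$ boxes by $1,\dots,N$ in any order. Let $j(\tau)$ be the label of the box containing $(R^{c_i}u_i)_i$, and $\hat\jmath(\x)$ that of the box containing $(t_i)_i$. Put $d=\log^{3/2}R$, and let $A$ be the event that every $t_i$ is farther than $d$ from all cuts on its axis. The densities of the $u_i$ are bounded, so
\[
P(A^c)\le Cd/\log^2R+Ce^{-d}\to0,\qquad P(A,\ j\ne\hat\jmath)\le Ce^{-d}.
\]

Take $\w=(j,j^2)^T$, $b=0$ and $\h=(2\hat\jmath,-1)^T\one_A$. Off $A$ we have $\ell=0$. On $A$ the logit is $-(j-\hat\jmath)^2$ plus a function of $\x$. The label $j$ is uniform and $\sum_{k\in\mathbb Z}e^{-k^2}<2$, so $\ell\ge\log(N/2)-(j-\hat\jmath)^2$ on $A$. Therefore
\[
J\ge P(A)\log(N/2)-CN^2e^{-d}=(1-o(1))\sum_ic_i\log R .
\]
If $\h$ does not depend on $s_k$, then \eqref{eq:KL} and independence give $J\le\sum_{i\ne k}c_i\log R+O(1)$. This proves the last assertion. \qed

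\subsection*{Proof of Theorem \ref{thm:defl}}

We use Borell's theorem \cite{Borell} in the following form. Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, where $0\le\rho<1$, and let $\phi,\psi$ take values in $[0,1]$. Then
\[
\E\,\phi(Z)\psi(Z')\le P(Z_1>t,\ Z_1'>t'),
\]
where $P(Z_1>t)=\E\phi(Z)$ and $P(Z_1'>t')=\E\psi(Z')$. The same bound holds if the coordinates after the first have smaller nonnegative correlations. Indeed, such a pair is obtained by mixing independent noise into $Z'$, and this noise can be averaged into $\psi$.

Put $\beta_i=\rho_i/(1-\rho_i^2)$. Up to terms in $\x$ alone or $\tau$ alone, $\log r_i=\beta_is_iu_i$. Assume inductively that $h_iw_i=\beta_is_iu_i$ up to such terms, for all $i<k$. At stage $k$, the choice $h=s_k$, $w=\beta_ku_k$ with a suitable bias attains $I_k:=\sum_{i\le k}I(s_i;u_i)$.

Let $(h,w,b)$ be any candidate with $J>-\infty$. Write $a=(s_i)_{i<k}$ and $a'=(u_i)_{i<k}$. Let $h^*(a,s_k)$ be nondecreasing in $s_k$, with the same conditional law given $a$ as $h$. Define $w^*(a',u_k)$ in the same way. Using independent randomness attached to $\tau$, choose $b^*$ so that $(a',w^*,b^*)$ has the law of $(a',w,b)$.

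Condition on $(a,a')$ and apply Borell's theorem to the upper level sets of $h$ and $w$. Hoeffding's formula for the covariance then gives $\E[hw]\le\E[h^*w^*]$. The frozen terms of $J$ are unchanged. The bias term and the normalizer depend only on the laws of $(a,h)$ and $(a',w,b)$, so they are unchanged too. The new features depend only on $s_1,\dots,s_k$, and \eqref{eq:KL} gives
\[
J(h,w,b)\le J(h^*,w^*,b^*)\le I_k .
\]

Suppose that both inequalities are equalities. By \eqref{eq:KL}, the second forces the kernel $\ell$ of $(h^*,w^*,b^*)$ to equal $\sum_{i\le k}\log r_i$. Centring in both arguments, we get $(h^*-\E h^*)(w^*-\E w^*)=\beta_ks_ku_k$ under $P_\otimes$. Hence $h^*=cs_k+d$ and $w^*=(\beta_k/c)u_k+d'$ for some $c>0$.

It follows that $h-d$ and $w-d'$ have conditional mean zero given $a$ and $a'$ respectively, and have standard deviations $c$ and $\beta_k/c$. By the first equality, their correlation is $\rho_k$. Expand both in products of Hermite polynomials. Every multi-index $(j_1,\dots,j_n)$ that occurs has $j_i>0$ for some $i\ge k$. The correlation $\prod_i\rho_i^{j_i}$ of the corresponding pair of polynomials is below $\rho_k$, except for the pair $(s_k,u_k)$. By the Cauchy--Schwarz inequality, $h-d=\pm cs_k$ and $w-d'=\pm(\beta_k/c)u_k$, with the same sign. This completes the induction. \qed

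\end{document}
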